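# The Optimal Confidence Region for Robust Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density estimate may be protected against an unrepresentative sample by minimizing its worst-case Kullback–Leibler (KL) divergence over a confidence region. The resulting guarantee is a channel capacity, yet the region is chosen to have minimal volume. In this work, we ask which region has minimal capacity. We study the unknown normal mean problem at confidence levels of at least 90%. First, we prove a sharp isoperimetric inequality for the capacity of the Gaussian channel. It shows that the usual confidence ball is the unique optimal region whenever its capacity-achieving prior lies on a single sphere. In this regime we obtain the exact, finite-sample minimax quantile of the KL loss over all estimators. Then, we show that the single-sphere threshold is sharp in every dimension $d\ge3$. Immediately beyond it, every optimal region is a spherical shell, whose hole is centered at the maximum likelihood estimate.

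**Keywords:** minimax quantile; confidence regions; predictive density estimation; channel capacity; isoperimetric inequalities

## 1. Introduction

When data are costly, an estimator is applied to a single sample, and its average performance may be of little comfort. Painsky and Feder [1] suggested a two-step scheme for this setup. First, construct a $100(1-\alpha)\%$ confidence region for the unknown parameter. Then, report the distribution that minimizes the worst-case KL divergence over the region. With probability at least $1-\alpha$, the loss does not exceed the capacity of the channel whose inputs are the points of the region.

The second step is optimal by definition. For the first step, ref. [1] takes a region of minimal volume. However, the price of a region is its capacity. Could a region of a different shape offer the same confidence at a lower price? Could an altogether different estimator do better?

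In this work, we answer these questions for the normal mean problem with $\alpha\le0.1$. The answer depends on the radius $R$ of the standardized confidence ball. Theorem 5 of [1] gives an explicit form for the estimator when $R$ is at most a constant $r_d$. We show that under this same condition, no estimator has a better guarantee. For $d\ge3$, optimality fails as soon as $R$ passes $r_d$, and the optimal region develops a hole.

Section 2 reviews related results. Section 3 reduces the statistical problem to a geometric one. Sections 4 and 5 solve it on the two sides of the threshold, and Section 6 lists what remains open. The proofs appear in the appendices.

## 2. Previous Work

Under the *expected* KL loss, normal predictive density estimation is well understood. The Bayes rule for the flat prior is exactly minimax [2], and it may be improved by shrinkage for $d\ge3$ [3]. Quantiles of the loss are a more recent topic. Ma et al. [4] developed general lower bounds, and Mourtada [5] obtained high-probability KL bounds for discrete distributions. These results concern rates, up to constant factors. El Hanchi et al. [6] found exact minimax quantiles for point estimation under Gaussian noise. There, the set of parameters for which an estimate is accurate has a fixed shape. In our problem, the estimator chooses this shape.

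The capacity of the Gaussian channel with inputs in a *given* ball has been studied extensively. Dytso et al. [7] proved that the uniform distribution on the boundary sphere is optimal if and only if the radius is at most $r_d$, where $r_d\ge\sqrt d$ and $r_d/\sqrt d\to1.8609\ldots$. Liu et al. [8] analyzed the subsequent transitions for $d=1,2$.

Less is known about comparing *different* input sets. The entropy power inequality bounds the capacity from below in terms of volume. The rearrangement inequality of Wang and Madiman [9] improves this bound to the mutual information of a uniform input on the ball of the same volume. Neither bound is attained by a ball, whose optimal input is singular. Aishwarya and Li [10] showed that a 1-Lipschitz map of the input cannot increase the mutual information. This settles our problem for $d=1$, since a compact set of length $2R$ may be contracted onto $[-R,R]$. We therefore assume $d\ge2$ throughout. Finally, Mourtada [11] expressed the pointwise minimax regret of a convex set through its intrinsic volumes. We are not aware of a comparable formula for the capacity.

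## 3. The Minimax Quantile

Let $x^n$ be $n$ i.i.d. samples from $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is known and nonsingular. We estimate the joint distribution of $m$ future samples, so that $m=1$ is the setup of [1]. Define
$$\theta=\sqrt m\,\Sigma^{-1/2}\mu,\qquad X=\sqrt m\,\Sigma^{-1/2}\bar x,\qquad \tau=\chi_d^2(1-\alpha),\qquad R^2=\tau m/n,$$
where $\chi^2_d(1-\alpha)$ is the $(1-\alpha)$-quantile of the Chi-squared distribution. The past and future sample means are sufficient. It is therefore equivalent to estimate $p_\theta=\mathcal N(\theta,\mathrm{Id})$ from $X$, where
$$X-\theta\sim\gamma\triangleq\mathcal N\big(0,(R^2/\tau)\,\mathrm{Id}\big).$$
We work with this form and allow any real $R>0$. We use the same symbol for a measure and its density, and all logarithms are natural. Let $B_R$ be the closed centered ball of radius $R$, so that $\gamma(B_R)=1-\alpha$.

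The *minimax quantile* $Q$ is the infimum of all $c$ for which some estimator $q(\cdot|X)$, possibly randomized, satisfies
$$P_\theta\big(D_{\mathrm{KL}}(p_\theta\|q(\cdot|X))\le c\big)\ge1-\alpha\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$
An estimator is *minimax* if it satisfies (1) with $c=Q$. The capacity of a Borel set $S\subset\mathbb R^d$ is
$$C(S)=\inf_q\sup_{\theta\in S}D_{\mathrm{KL}}(p_\theta\|q). \tag{2}$$
For compact $S$, the redundancy-capacity theorem [12,13] identifies (2) with the capacity of the Gaussian channel with inputs in $S$. Further, the infimum is attained by a unique distribution, which is a mixture $\int p_\theta\,d\pi(\theta)$ with a prior $\pi$ on $S$.

**Theorem 1.** *For every $R>0$ and $\alpha\in(0,1)$,*
$$Q=\min\{C(S):\gamma(S)\ge1-\alpha\}. \tag{3}$$
*If $S$ attains this minimum, then the solution of (2), translated by $X$, is a minimax estimator.*

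The proof, in Appendix A, is a standard averaging argument of the Hunt–Stein type. We call a minimizer of (3) an *optimal region*. The corresponding confidence region is $X+S$. In words, the two-step scheme loses nothing, provided that its first step minimizes the capacity.

## 4. The Optimality of the Confidence Ball

Let $\omega$ be uniform on the unit sphere and let $Z\sim\mathcal N(0,\mathrm{Id})$ be independent of it. Denote by $q_R$ the density of $R\omega+Z$, and let $\mathcal I(R)=I(R\omega;R\omega+Z)$. Our first main result is the following isoperimetric inequality.

**Theorem 2.** *Let $d\ge2$, $R>0$ and $\alpha\le0.1$. Every Borel set $S$ with $\gamma(S)\ge\gamma(B_R)$ satisfies*
$$C(S)\ge\mathcal I(R). \tag{4}$$
*The inequality is strict unless $S$ coincides with $B_R$ up to a null set.*

Theorem 2 is proved in Appendices B and C. Notice that $S$ is not assumed to be convex, connected or symmetric. The idea is to use the posterior distribution of $\omega$ as a fixed decoder for inputs from $S$. A set may save on capacity by omitting some directions, but the decoder then benefits from neighboring directions. Hypercontractivity on the sphere quantifies this effect.

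For $R\le r_d$, the ball attains (4). This leads to the statistical result.

**Theorem 3.** *Let $d\ge2$ and $\alpha\le0.1$.*

1. *Assume that $R\le r_d$, that is, $n\ge m\,\chi^2_d(1-\alpha)/r_d^2$. Then $Q=C(B_R)=\mathcal I(R)$, the estimator $q_R(\cdot-X)$ is minimax, and $B_R$ is the only optimal region, up to null sets.*
2. *Let $u(r)=(d-1)r/(r^2+d-1)$. For every $R>0$,*
$$\mathcal I(R)\le Q\le C(B_R)\le\mathcal I(R)-\log\big(1-e^{-u(R)^2}\big). \tag{5}$$

The proof is given in Appendix D. The first part is a converse to Theorem 5 of [1]. For $d=2$ and $\alpha=0.05$, we have $r_2\approx2.454$, and it applies to all $m\le n$. For fixed $\alpha$ and $m/n\le3.46$, it applies in all large dimensions. For any larger fixed ratio $m/n$, the second part shows that the guarantee of the ball is suboptimal by an amount that is at most exponentially small in $d$.

Let us compare this with normal estimators. The $(1-\alpha)$-quantile of the loss of $\mathcal N(X,(1+v)\mathrm{Id})$ is
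$$\frac d2\log(1+v)+\frac{R^2-dv}{2(1+v)}\ \ge\ \frac d2\log\Big(1+\frac{R^2}d\Big)>\mathcal I(R).$$
Hence, none of them is minimax for $R\le r_d$. For example, let $d=2$, $\alpha=0.05$ and $m=n$. The maximum likelihood estimator ($v=0$) guarantees about $3.00$ nats and the flat-prior rule ($v=1$) about $1.69$ nats, whereas $Q<1.39$.

## 5. Beyond the Single-Sphere Regime

For $R>r_d$, the capacity-achieving prior of $B_R$ assigns mass to the interior. One might expect the ball to remain optimal, with a more complicated mixture. Our second main result shows otherwise.

**Theorem 4.** *Let $d\ge3$ and $\alpha\le0.1$. There exists $\varepsilon=\varepsilon(d,\alpha)>0$ such that the following holds for $r_d<R<r_d+\varepsilon$. Every optimal region coincides, up to a null set, with a shell*
$$\{\theta:\rho_1\le|\theta|\le\rho_2\},\qquad 0<\rho_1<R<\rho_2.$$
*Its capacity-achieving prior is a mixture, with positive weights, of the uniform distributions on the two boundary spheres. In particular, $\mathcal I(R)<Q<C(B_R)$, and the mixture over the confidence ball is not minimax.*

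We prove Theorem 4 in Appendix E. The intuition is as follows. Just beyond the threshold, the center of the ball is one of its worst-case points. Removing a hole of radius $\rho$ around it saves capacity of order $\rho^2$. The lost coverage is of order $\rho^d$, and so is the cost of restoring it at the outer boundary. For $d\ge3$, the exchange is favorable. Most of the proof is devoted to ruling out regions that are not rotationally symmetric.

## 6. Discussion and Conclusions

In this work, we treat the confidence region as part of the minimax problem. In the single-sphere regime, minimal volume and minimal capacity lead to the same region, and the minimax quantile of the KL loss is exactly an amplitude-constrained capacity. For $d\ge3$, the two criteria part ways at the threshold $r_d$.

Several cases remain open. Theorem 4 covers a non-explicit interval beyond $r_d$. For larger $R$, and for $d=2$ beyond $r_2$, we only prove (5), which is loose when $R$ is much larger than $d$. In addition, we do not know whether the restriction $\alpha\le0.1$ is needed. Removing it altogether would show that for $R\le r_d$, the ball has minimal capacity among all sets of the same volume.

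## Appendix A. A Proof of Theorem 1

For a sub-probability measure $q$, define $S(q,c)=\{\theta:D_{\mathrm{KL}}(p_\theta\|q)\le c\}$. This set is closed, by lower semicontinuity of the divergence. In particular, a set and its closure have the same capacity.

**Lemma A1.** *Let $q_j$ be probability measures, let $c_j\to c<\infty$, and let $\gamma_j\to\gamma$ in total variation. Assume that $\liminf_j\gamma_j(S(q_j,c_j))\ge1-\alpha$. Then every vague limit point $q$ of $(q_j)$ satisfies*
$$\gamma(S(q,c))\ge1-\alpha,\qquad C(S(q,c))\le c+\log q(\mathbb R^d).$$

**Proof.** Pass to a convergent subsequence. Vague convergence is weak convergence on the one-point compactification, where the divergence is lower semicontinuous. Hence, $S(q,c)$ contains every point that belongs to infinitely many of the sets $S(q_j,c_j)$. The reverse Fatou lemma gives the first claim. Normalizing $q$ gives the second. □

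Suppose that an estimator satisfies (1), and let $s=\sup_q\gamma(S(q,c))$, over probability measures $q$. By translation invariance, $\int_{S(q,c)}\gamma(\theta-x)\,d\theta\le s$ for all $q$ and $x$. Integrate (1) over $\theta\in B_L$ and split according to whether $|X|\le L+\sqrt L$. We obtain
$$(1-\alpha)\operatorname{vol}(B_L)\le s\operatorname{vol}(B_{L+\sqrt L})+\big(1-\gamma(B_{\sqrt L})\big)\operatorname{vol}(B_L).$$
Letting $L\to\infty$ gives $s\ge1-\alpha$. Now let $c\downarrow Q$ and apply Lemma A1. This yields a set with $\gamma(S)\ge1-\alpha$ and $C(S)\le Q$.

Conversely, if $\gamma(S)\ge1-\alpha$ and $S\subset S(q,c)$, then $q(\cdot-X)$ satisfies (1). Thus $Q\le C(S)$. For an optimal region, Lemma A1's semicontinuity argument shows that the infimum in (2) is attained, so we may take $c=Q$. □

## Appendix B. Properties of the Spherical Mixture

Fix $R>0$ and define
$$\psi(y)=\log\mathbb E\,e^{R\,\omega\cdot y},\qquad g(r)=\mathbb E\,\psi(re_1+Z),\qquad a(r)=Rr-g(r).$$
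Since $q_R=p_0\,e^{\psi-R^2/2}$, we have
$$D_{\mathrm{KL}}(p_\theta\|q_R)=a(|\theta|)+\tfrac12(R-|\theta|)^2,\qquad \mathcal I(R)=a(R). \tag{A1}$$
Set $k=3$ for $d=2$, and $k=2$ for $d\ge3$.

**Lemma A2.** *The following hold.*

1. *The function $a$ is concave.*
2. *$a'(R)=\mathcal I'(R)\ge u(R)$.*
3. *The function $r^ka'(r)$ is nondecreasing.*
4. *$D_{\mathrm{KL}}(p_\theta\|q_R)$ is a strictly convex function of $|\theta|^2$.*

The last property appears in [8] for $d=1,2$.

**Proof.** Part 1 holds because $\psi$ is convex.

Let $A(x)=\frac{d}{dx}\log\mathbb E e^{x\omega_1}=\mathsf I_{d/2}(x)/\mathsf I_{d/2-1}(x)$, where $\mathsf I_\nu$ is the modified Bessel function. Let $\xi_r>0$ be such that $\xi_r^2$ is noncentral Chi-squared, with $d+2$ degrees of freedom and noncentrality $r^2$. This family has a strictly monotone likelihood ratio in $r$. For $Y=re_1+Z$, the standard identity $\mathbb E[Y_1f(|Y|)]=r\,\mathbb Ef(\xi_r)$ (see [7]) gives
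$$g'(r)=Rr\,\mathbb E\big[A(R\xi_r)/\xi_r\big]. \tag{A2}$$

*Part 4.* The derivative of the divergence with respect to $r^2=|\theta|^2$ is $\frac12(1-g'(r)/r)$. We have $A(x)/x=\sum_l2/(x^2+j_l^2)$, where $j_l$ are the positive zeros of the Bessel function of order $d/2-1$. Thus $A(x)/x$ is strictly decreasing, and by (A2) so is $g'(r)/r$.

*Part 2.* Let $U=R\omega$ and $\hat U=\mathbb E[U|U+Z]=\nabla\psi(U+Z)$. Then $\mathbb E[\hat U|U]=pU$, where $p=g'(R)/R>0$. Therefore,
$$\beta\triangleq\mathbb E|U-\hat U|^2=R^2(1-p)=Ra'(R).$$
The I-MMSE formula [14] states that $\mathcal I'(R)=\beta/R$. Now condition on $U=Re_1$. For $j\ge2$, Gaussian integration by parts shows that $\mathbb E[Z_j\hat U_j]$ equals $\partial_j^2[g(|\theta|)]$ at $\theta=Re_1$, which is $p$. Hence, $\operatorname{var}(\hat U_j)\ge p^2$, and the bias-variance decomposition gives
$$\beta\ge R^2(1-p)^2+(d-1)p^2=\beta(1-p)+(d-1)p^2.$$
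It follows that $\beta\ge(d-1)p=(d-1)(1-\beta/R^2)$, that is, $\beta\ge Ru(R)$.

*Part 3.* We have $\mathbb Ee^{-v\xi_r^2}=(1+2v)^{-(d+2)/2}e^{-vr^2/(1+2v)}$. Integrate against $v^{j/2-1}dv/\Gamma(j/2)$ for $j=1,3$, and substitute $z^2=2vr^2/(1+2v)$. This gives
$$\Phi(r)\triangleq r\,\mathbb E\xi_r^{-1}=\sqrt{\tfrac2\pi}\int_0^r\Big(1-\frac{z^2}{r^2}\Big)^{\frac{d-1}2}e^{-z^2/2}dz,$$
$$J(r)\triangleq\mathbb E\xi_r^{-3}=\sqrt{\tfrac2\pi}\;r^{-3}\int_0^rz^2\Big(1-\frac{z^2}{r^2}\Big)^{\frac{d-3}2}e^{-z^2/2}dz. \tag{A3}$$
In particular, $\Phi'=(d-1)J$ and $\Phi(\infty)=1$. We claim that
$$x^2(1-A(x))\quad\text{and}\quad r^{k+1}J(r)\quad\text{are nondecreasing.} \tag{A4}$$
Let $\tilde{\mathbb E}_r$ denote expectation under the distribution of $\xi_r$ reweighted by $\xi^{-3}/J(r)$. By (A2),
$$\frac{r^ka'(r)}R=(d-1)\int_1^\infty(rt)^{k+1}J(rt)\frac{dt}{t^{k+1}}+r^{k+1}J(r)\;\tilde{\mathbb E}_r\big[\xi^2(1-A(R\xi))\big].$$
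Reweighting preserves the monotone likelihood ratio. Hence, (A4) implies that both terms are nondecreasing in $r$. It remains to prove (A4).

Let $d\ge3$. The claim on $J$ is immediate from (A3). Further, $x(1-A(x))$ is the mean of the density proportional to $e^{-z}[z(2x-z)]^{(d-3)/2}$ on $(0,2x)$. These densities have a monotone likelihood ratio in $x$, so even $x(1-A(x))$ is nondecreasing.

Let $d=2$ and $\Lambda=1/(1-A)$. The Bessel equation gives $A'=1-A^2-A/x$, that is, $\Lambda'=2\Lambda-1-\Lambda(\Lambda-1)/x$. Then $V=\Lambda-2x+1$ satisfies
$$V'=1-\frac2x+\frac{3-2x-V}{x}\,V.$$
After multiplication by a positive integrating factor, $V$ is therefore minimal at $x=2$. Since $A(2)=0.697\ldots>2/3$, we have $V(2)>0$. Thus $2x<\Lambda+1$ for all $x>0$. Consequently,
$$x\Lambda'\le2x\Lambda-\Lambda(\Lambda-1)\le2\Lambda,$$
so $x^2/\Lambda$ is nondecreasing. Finally, substitute $z=r\sin(\varphi/2)$ in (A3). This shows that $r^4J(r)$ is a constant multiple of $x^2e^{-x}(\mathsf I_0(x)-\mathsf I_1(x))$, where $x=r^2/4$. The logarithmic derivative of this function is $V(x)/x>0$. □

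## Appendix C. A Proof of Theorem 2

We use the following known result. It is the hypercontractivity theorem of Bobkov, Gentil and Ledoux [15], applied with the logarithmic Sobolev constant $d-1$ of the unit sphere in $\mathbb R^d$ [16,17].

**Theorem A1.** *Let $d\ge2$ and $s>0$, and let $f$ be a bounded Borel function on the unit sphere. Define $f_s(\zeta)=\inf_{\zeta'}\{f(\zeta')+\operatorname{dist}(\zeta,\zeta')^2/(2s)\}$, where $\operatorname{dist}$ is the geodesic distance. Then, for $0<\kappa\le1+(d-1)s$,*
$$\big(\mathbb E\,e^{\kappa f_s(\omega)}\big)^{1/\kappa}\le\mathbb E\,e^{f(\omega)}.$$

We also need two elementary estimates. Set $\tau_0=4.6$ for $d=2$, and $\tau_0=d+2$ for $d\ge3$. Define
$$\eta=\frac{d-1}{\sqrt2},\qquad \ell(t)=\int_1^tz^{-k}dz,\qquad w(t)=t^{d-1}e^{-\tau_0(t^2-1)/2},$$
$$G(t)=\int_1^tw(z)\,dz,\qquad \bar G=\int_{\sqrt2}^\infty w(z)\,dz.$$

**Lemma A3.** *For all $t>0$, we have $1+\eta G(t)\le e^{\eta\ell(t)}$. In particular, $1+\eta G(0)\le0$. Further, $\eta\bar G<0.2$ and*
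$$G(\infty)+\frac{\bar G}{1-\eta\bar G}\le\ell(\sqrt2). \tag{A5}$$

**Proof.** Let $L=\log w+k\log t-\eta\ell$, so that $L=0$ at $t=1$. The first claim follows by integration from $1$ to $t$, once we show that $L\ge0$ for $t\le1$ and $L\le0$ for $t\ge1$.

For $d\ge3$,
$$t^2L'(t)=\big(4t-5t^3-\sqrt2\big)+(d-3)\big(t-t^3-1/\sqrt2\big)<0,$$
since $4t-5t^3<1.38$ and $t-t^3<0.39$ for $t>0$.

For $d=2$, regard $L$ as a function of $z=t^2$:
$$L(z)=2\log z-2.3(z-1)+\frac{1/z-1}{2\sqrt2}.$$
It is convex on $(0,1/4]$, with $L(1/4)>0.013$ and $0<L'(1/4)<0.044$. Its tangent at $1/4$ shows that it is positive on this interval. Next, $z^2L'(z)$ is a concave quadratic, positive at $1/4$ and negative at $1$. Thus, on $[1/4,\infty)$, $L$ increases up to a point below $1$ and decreases from there on. This gives the required signs.

We turn to (A5). For $d=2$, we have $G(\infty)=1/4.6<0.218$ and $\bar G=e^{-2.3}/4.6<0.022$. The left side is less than $0.218+0.022/0.8<1/4=\ell(\sqrt2)$.

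For $d\ge3$, write $w(t)=te^{-2(t^2-1)}\big(te^{-(t^2-1)/2}\big)^{d-2}$. The term in parentheses is at most $1$, and is less than $0.86$ for $t\ge\sqrt2$. Hence, $G(\infty)\le1/4$ and $\bar G\le\frac14e^{-2}\,0.86^{d-2}<0.03$. Since $(d-1)\,0.86^{d-2}\le\sum_{j\ge0}0.86^j$, we also have $\eta\bar G<0.2$. The left side is less than $0.25+0.03/0.8<1-1/\sqrt2=\ell(\sqrt2)$. □

Let $\lambda_R$ be the measure with density $\exp(-\tau_0|\theta|^2/(2R^2))$. We first prove that
$$\lambda_R(S)\ge\lambda_R(B_R)\quad\Longrightarrow\quad C(S)\ge\mathcal I(R). \tag{A6}$$

**Step 1: A fixed decoder.** Let $\beta=Ra'(R)$ and $b(t)=a(Rt)-a(R)$. By Lemma A2, $b'(t)\le\beta t^{-k}$ for $t\le1$ and $b'(t)\ge\beta t^{-k}$ for $t\ge1$. Therefore,
$$b(t)\ge\beta\,\ell(t)\qquad\text{for all }t>0. \tag{A7}$$
For a unit vector $\zeta$, define
$$H(\zeta)=\sup_{\theta\in S}\{R\,\zeta\cdot\theta-g(|\theta|)\}-\mathcal I(R).$$
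This function is lower semicontinuous and bounded from below. Suppose that $S\subset S(q,c)$ for a probability measure $q$. For $\theta\in S$, the Donsker–Varadhan inequality gives
$$c\ge R\,\zeta\cdot\theta-g(|\theta|)-\log\int e^{R\,\zeta\cdot y-\psi(y)}dq(y).$$
By the definition of $\psi$, the last integral has average $1$ over $\zeta$. Take the supremum over $\theta$, exponentiate and average, to obtain
$$e^{C(S)-\mathcal I(R)}\ge\mathbb E\,e^{H(\omega)}. \tag{A8}$$
It suffices to show that the right side is at least $1$.

**Step 2: The mass on a ray.** Set
$$M=\beta G(\infty),\qquad f=\min(H,M),\qquad \kappa=\eta/\beta,\qquad s=1/(\sqrt2R^2).$$
Since $\beta\ge Ru(R)$, we have $\kappa\le1/\sqrt2+(d-1)s$, so Theorem A1 applies.

Let $S_\zeta=\{t>0:Rt\zeta\in S\}$. For $t\in S_\zeta$ and any unit vector $\zeta'$,
$$H(\zeta')\ge b(t)-R^2t(1-\zeta\cdot\zeta')\ge b(t)-\tfrac12R^2t\operatorname{dist}(\zeta,\zeta')^2. \tag{A9}$$
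If in addition $t\le\sqrt2$, then $f_s(\zeta)\ge\min(b(t),M)$. By Lemma A3 and (A7),
$$1+\eta G(t)\le\min\big(e^{\kappa b(t)},e^{\kappa M}\big)\le e^{\kappa f_s(\zeta)}.$$
Taking the supremum over such $t$ gives
$$1+\eta\Big(\int_{S_\zeta\cap(0,\sqrt2]}w-\int_0^1w\Big)\le e^{\kappa f_s(\zeta)}. \tag{A10}$$
This also holds when there is no such $t$, since $1+\eta G(0)\le0$.

The rest of $S_\zeta$ has $w$-mass at most $\bar G$. By (A7) and (A9), it is empty unless $H(\zeta)\ge\beta\ell(\sqrt2)$. Let $\delta=P\big(H(\omega)\ge\beta\ell(\sqrt2)\big)$.

**Step 3: Averaging over rays.** In polar coordinates, the assumption in (A6) reads $\mathbb E\int_{S_\omega}w\ge\int_0^1w$. Averaging (A10) therefore gives $\mathbb Ee^{\kappa f_s}\ge1-\eta\bar G\delta$. By Theorem A1,
$$\mathbb Ee^f\ge(1-\eta\bar G\delta)^{1/\kappa}\ge1+\frac1\kappa\log(1-\eta\bar G\delta)\ge1-\frac{\beta\bar G\delta}{1-\eta\bar G}.$$
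Since $M\ge0$, we have $e^H-e^f\ge(H-M)_+$. Thus,
$$\mathbb Ee^H\ge1+\beta\delta\Big(\ell(\sqrt2)-G(\infty)-\frac{\bar G}{1-\eta\bar G}\Big)\ge1,$$
where the last inequality is (A5). This proves (A6).

**Step 4: From $\lambda_R$ to $\gamma$.** We first check that $\alpha\le0.1$ implies $\tau>\tau_0$. For $d=2$, we have $\tau\ge2\log10>4.6$. For $d\ge3$, let $T_d$ and $\phi_d$ be the tail function and the density of $\chi^2_d$. We have $T_{d+2}=T_d+2\phi_{d+2}$, and $\phi_{d+2}$ decreases on $[d,\infty)$. Hence,
$$T_{d+2}(d+4)\ge T_{d+2}(d+2)-2\phi_{d+2}(d+2)=T_d(d+2).$$
As $T_3(5)$ and $T_4(6)$ exceed $0.17$, so does $T_d(d+2)$ for all $d\ge3$.

Now let $\gamma(S)\ge\gamma(B_R)$. If $S=B_R$ up to a null set, then (A6) applies directly. Otherwise, notice that $d\lambda_R/d\gamma$ is strictly increasing in $|\theta|$. Denoting its value at $|\theta|=R$ by $K$, we have
$$\lambda_R(S)-\lambda_R(B_R)\ge\int(\mathbb 1_S-\mathbb 1_{B_R})\Big(\frac{d\lambda_R}{d\gamma}-K\Big)d\gamma>0.$$
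By continuity, $\lambda_{R'}(S)\ge\lambda_{R'}(B_{R'})$ for some $R'>R$. Then (A6) gives $C(S)\ge\mathcal I(R')>\mathcal I(R)$. □

## Appendix D. A Proof of Theorem 3

By [7], $C(B_R)=\mathcal I(R)$ if and only if $R\le r_d$. The first part, and the first two inequalities of (5), now follow from Theorems 1 and 2.

For the last inequality, apply (A1) and Lemma A2 with a radius $\rho$ in place of $R$. For $|\theta|\le\rho$, the concavity of $a$ gives
$$D_{\mathrm{KL}}(p_\theta\|q_\rho)\le\mathcal I(\rho)-u(\rho)(\rho-|\theta|)+\tfrac12(\rho-|\theta|)^2.$$
This is at most $\mathcal I(\rho)$ on the shell $\rho-2u(\rho)\le|\theta|\le\rho$. The shell is all of $B_\rho$ exactly when $\rho^2\le d-1$.

Let $R_0=R$, and set $R_{j+1}=R_j-2u(R_j)$ as long as $R_j^2>d-1$. In each step, $u(R_j)\ge u(R)$. Hence, the sequence is finite and its shells cover $B_R$. Since $u(r)/r$ is decreasing,
$$\mathcal I(R_j)-\mathcal I(R_{j+1})\ge\frac{u(R_j)}{R_j}\int_{R_{j+1}}^{R_j}r\,dr\ge u(R_j)^2\ge u(R)^2.$$
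Mix the densities $q_{R_j}$ with weights proportional to $e^{\mathcal I(R_j)}$. We obtain
$$e^{C(B_R)}\le\sum_je^{\mathcal I(R_j)}\le\frac{e^{\mathcal I(R)}}{1-e^{-u(R)^2}}.\qquad\square$$

## Appendix E. A Proof of Theorem 4

Let $R_j\downarrow r_d$ with $R_j>r_d$, and let $\gamma_j$ be the corresponding Gaussian measures. Let $S_j$ be any optimal regions, and set $c_j=C(S_j)$. It suffices to show that $S_j$ has the stated form for all large $j$. We write $Pv(\theta)=\mathbb E\,v(\theta+Z)$.

**Step 1: The threshold.** Let $c_0=\mathcal I(r_d)$ and $i_0(\theta)=D_{\mathrm{KL}}(p_\theta\|q_{r_d})$. The sphere achieves the capacity of $B_R$ if and only if $D_{\mathrm{KL}}(p_\theta\|q_R)\le\mathcal I(R)$ on $B_R$. By part 4 of Lemma A2, it is enough to check this at $\theta=0$. By continuity in $R$, we conclude that $i_0(0)=c_0$.

Strict convexity in $|\theta|^2$ now shows that $i_0<c_0$ for $0<|\theta|<r_d$ and $i_0>c_0$ for $|\theta|>r_d$. It also shows that the radial derivative of $i_0$ is positive at $r_d$, and that $\nabla^2i_0(0)=-\sigma\,\mathrm{Id}$ for some $\sigma>0$.

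**Step 2: Convergence.** By the data processing inequality,
$$\theta\in S(q,c)\quad\Longrightarrow\quad q(\theta+B_1)\ge\exp\big(-(c+\log2)/p_0(B_1)\big). \tag{A11}$$
Thus each $S_j$ is bounded. Let $\pi_j$ be the capacity-achieving prior of its closure, let $q_j$ be the corresponding mixture, and let $i_j(\theta)=D_{\mathrm{KL}}(p_\theta\|q_j)$.

Since $\mathcal I(R_j)\le c_j\le\max_{B_{R_j}}i_0$, we have $c_j\to c_0$. Let $q$ be a vague limit point of $(q_j)$. By Lemma A1 and Theorem 2, $q$ is a probability measure and $S(q,c_0)$ equals $B_{r_d}$ up to a null set. Being closed, it contains $B_{r_d}$. By the uniqueness of the solution of (2), $q=q_{r_d}$.

Hence, $q_j\to q_{r_d}$ weakly. By tightness and (A11), the sets $S(q_j,c_j)$ lie in a fixed compact set. Characteristic functions show that $\pi_j$ converges weakly to the uniform distribution on the sphere of radius $r_d$. The functions $\log(q_j/p_0)$ are then uniformly Lipschitz and converge locally uniformly. Since
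$$i_j=\tfrac12|\theta|^2-P\log(q_j/p_0),$$
we obtain $i_j\to i_0$ locally uniformly, together with all derivatives.

From now on, $j$ is large and we drop it from the notation. By Step 1, the set $\{i\le c\}$ is enclosed by a smooth radial graph $\Gamma_{\mathrm{out}}$, which converges to the sphere of radius $r_d$. In a fixed neighborhood of the origin, $i$ is uniformly concave, with a maximizer $\theta^*\to0$. If $i(\theta^*)>c$, the set has a single convex hole, whose smooth boundary $\Gamma_{\mathrm{in}}$ shrinks to the origin. Otherwise there is no hole, and we put $\Gamma_{\mathrm{in}}=\emptyset$.

The level set $\{i=c\}$ consists of these surfaces and possibly the point $\theta^*$, so it is null. Therefore $\gamma(\{i\le c\})=1-\alpha$, as otherwise $c$ could be reduced. In particular, $S=\{i\le c\}$ up to a null set.

**Step 3: The first variation.** Let $\nu$ be the measure on $\Gamma_{\mathrm{out}}\cup\Gamma_{\mathrm{in}}$ with surface density $\gamma/|\nabla i|$. Let $v$ be bounded, with $\int vq=0$. Replacing $q$ by $(1+tv)q$ replaces $i$ by $i-P\log(1+tv)$. By the implicit function theorem,
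$$\gamma\big(S((1+tv)q,\,c+\delta)\big)=1-\alpha+\int(t\,Pv+\delta)\,d\nu+o(|t|+|\delta|). \tag{A12}$$
If $i(\theta^*)=c$, the perturbation may open a hole. Its measure is $O((|t|+|\delta|)^{d/2})$, so (A12) still holds because $d\ge3$.

Suppose that $\int Pv\,d\nu\ne0$. Choose the sign of $t$ accordingly, and take $\delta$ to be a small negative multiple of $|t|$. Then (A12) gives a feasible region of capacity less than $c$, which is a contradiction. Hence, $\int v\,(\nu*p_0)=0$ whenever $\int vq=0$. This means that $\nu*p_0$ is proportional to $q=\pi*p_0$, and so
$$\pi=\nu/\nu(\mathbb R^d). \tag{A13}$$

**Step 4: Rotational symmetry.** We test (A13) against infinitesimal rotations, as is customary in symmetry proofs for stable solutions of elliptic equations. Fix two coordinates $l\ne l'$ and let $\Omega=y_l\partial_{l'}-y_{l'}\partial_l$. This operator is skew-adjoint, commutes with $P$, and annihilates radial functions. Define
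$$v=\Omega\log q,\qquad h=\Omega i=-Pv,\qquad \mathcal E=\int v^2q.$$
Both $v$ and $\Omega v$ grow at most polynomially, since $\pi$ has compact support. Integration by parts gives
$$\mathcal E=\int v\,\Omega q=-\int q\,\Omega v=\int\Omega h\,d\pi. \tag{A14}$$

Let $\Gamma$ be either of the two surfaces. We use polar coordinates, centered at $0$ for $\Gamma_{\mathrm{out}}$ and at $\theta^*$ for $\Gamma_{\mathrm{in}}$. Denote the radius by $\rho$, the radial unit vector by $e_\rho$, and radial derivatives by subscripts. Near $\Gamma$, the field $W=e_\rho/i_\rho$ is smooth and satisfies $W\cdot\nabla i=1$. Let $\chi$ be a smooth function supported close to $c$. Integrating over a neighborhood of $\Gamma$, we have
$$\int\chi(i)\,(\Omega h)\,\gamma=-\int\chi'(i)\,h^2\gamma=\int\chi(i)\operatorname{div}(\gamma h^2W).$$
Let $\chi$ tend to the point mass at $c$. The coarea formula and (A13) give
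$$\int_\Gamma\Omega h\,d\pi=\int_\Gamma\Big(2h_\rho\frac h{i_\rho}-N\frac{h^2}{i_\rho^2}\Big)d\pi,\qquad N=i_{\rho\rho}-i_\rho\Big(\frac{d-1}\rho+(\log\gamma)_\rho\Big). \tag{A15}$$
Wherever $N>0$, the last integrand is at most $|\nabla h|^2/N$.

Consider $\Gamma_{\mathrm{out}}$ first, and let $a$ be the function of Appendix B for $R=r_d$. By (A1), $N$ converges uniformly to
$$1+a''(r_d)+\frac{\tau-d+1}{r_d}\,a'(r_d)\ \ge\ 1+\frac{\tau-d-1}{r_d}\,a'(r_d)\ >\ 1.$$
Here we used part 3 of Lemma A2 with $k=2$, and $\tau>d+2$. Thus $N\ge N_0$ on $\Gamma_{\mathrm{out}}$, for some $N_0>1$ that does not depend on $j$. Further, $|\nabla h(\theta)|^2=|\mathbb E[Zv(\theta+Z)]|^2\le P(v^2)(\theta)$, and $\int P(v^2)\,d\pi=\mathcal E$. The outer surface therefore contributes at most $\mathcal E/N_0$ to (A14).

On $\Gamma_{\mathrm{in}}$, both $i_{\rho\rho}$ and $i_\rho/\rho$ converge uniformly to $-\sigma$, because $\nabla i(\theta^*)=0$. Hence, $N\to(d-2)\sigma>0$. For $|\theta|\le1$, the Cauchy–Schwarz inequality gives
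$$|\nabla h(\theta)|^2\le\mathcal E\int\frac{|y-\theta|^2\,p_\theta(y)^2}{q(y)}\,dy.$$
The last integral is bounded uniformly in $j$, since $q(y)\ge p_0(y)e^{-K(1+|y|)}$ for a fixed $K$. As $\pi(\Gamma_{\mathrm{in}})\to0$ by Step 2, the inner surface contributes at most $o(1)\,\mathcal E$.

Altogether, $\mathcal E\le(1/N_0+o(1))\,\mathcal E$, so $\mathcal E=0$ for large $j$. This holds for every pair of coordinates. Therefore, $q$ and $i$ are radial.

**Step 5: The hole.** The set $\{i\le c\}$ is now a centered ball or a centered shell, and by (A13), $\pi$ is a positive multiple of the uniform distribution on each boundary sphere. Suppose that it is a ball. Since its measure is $1-\alpha$, it equals $B_R$. Then $q=q_R$ and $C(B_R)=\mathcal I(R)$, which contradicts $R>r_d$. Hence it is a shell, with $0<\rho_1<R$. Its measure equals that of $B_R$, so $\rho_2>R$.

It follows that the ball is not an optimal region, so $Q<C(B_R)$. The strict case of Theorem 2 gives $Q>\mathcal I(R)$. Finally, let $\bar q$ be the solution of (2) for $B_R$. If $\bar q(\cdot-X)$ were minimax, then $S(\bar q,Q)$ would be an optimal region with solution $\bar q$. The prior of $\bar q$ would then charge a sphere of radius $\rho_2>R$, which is impossible. □
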